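# Do the intervals to the next event determine the causal structure of an event sequence?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Causal Event Model, independence between event types is tested on the interval from an event of one type to the next event of another. We ask whether the distributions of these intervals, known exactly for all pairs of types, determine the causal graph. We study regular models: all types are observed and can occur spontaneously, each effect has one cause, and mechanisms fire with probability below one after a delay with a density. The answer is yes if no type is autocorrelated, and no in general. We construct two acyclic models on nine types with identical distributions, in which a strong edge starts at different types. Recording the intervals to the previous and the next occurrence jointly repairs this. These distributions, for pairs of types only, determine every acyclic regular model among all regular models, for any number of parents and without faithfulness. If $f$ types meet all cycles, it suffices to follow $f+1$ types at a time from each event.

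## 1 Introduction

We study the following inverse problem. A stream of timestamped events is produced by a Causal Event Model (CEM), as introduced by Lemeire, Meganck, Zimmermann and Dhollander [1]. Some events are spontaneous, and the others are triggered by earlier events along the edges of a directed graph on the event types. For every ordered pair of types we are given $P_{ab}(\triangle^1t_B|A)$, the distribution of the interval from an $A$ event to the first $B$ event after it. Can the graph be recovered?

The marginal test of [1] extracts one bit from each of these distributions. The learning algorithm there then relies on faithfulness and on conditioning sets that must block every path, while the available test conditions on one type only. Yet the distributions contain much more than one bit. There is one measured function for each unknown mechanism, so one may hope that no conditioning is needed.

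We settle this for the regular models defined below.

- The intervals to the next event do not determine the graph, even if it is acyclic (Theorem 1). They do determine the model if no type is autocorrelated (Corollary 1).
- The joint distributions of the intervals to the *previous and next* $B$, seen from an $A$, determine every acyclic model (Theorem 2).
- If deleting $f$ types leaves an acyclic graph, it suffices to follow $f+1$ types at a time in this way. If loops remain after the deletion, $f+2$ types suffice (Theorems 3 and 4).

In the positive results the competing model may be any regular model, with any cycles. All statements concern exact distributions, and we give no finite-sample bounds.

Section 2 fixes the model and discusses earlier work. Section 3 derives the equations that link intervals to mechanisms. Section 4 constructs the counterexample, and Section 5 shows how the structure is learned from two-sided intervals.

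## 2 Causal Event Model

Let $\mathcal D$ be a finite set of event types, all of them observed.

**Definition 1 (regular CEM).** Spontaneous events of each type $A$ form independent Poisson processes on $\mathbb R$ with rates $\mu_A>0$. Each $A$ event has, independently for each type $B$, at most one child of type $B$. Its delay has a defective density $h_{AB}$ on $(0,\infty)$, with mass $p_{AB}<1$. Different events reproduce independently, and the matrix $(p_{AB})$ has spectral radius below one.

The causal graph has an edge $A\to B$ when $p_{AB}>0$. Loops count as cycles. We do not treat the mechanisms of [1] that need several causes jointly. The event sequence is stationary, with finite rates

$$\lambda_B=\mu_B+\sum_A\lambda_Ap_{AB}.\tag{1}$$

A *cascade* is a spontaneous event, its root, together with all its descendants. The cascades form a Poisson process, whose intensity measure we call $\Lambda$.

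### 2.1 Related work

The closest positive results come from queueing theory. Brown [2] recovers the service distribution of an infinite-server queue from the intervals between a departure and the latest arrival. Edelmann and Wichelhaus [3] extend this idea to discrete-time networks whose external arrivals and departures are observed. In our setting an event can have several effects, and spontaneous events are not labelled.

Bacry and Muzy [4] prove that the rates and pair correlations determine a Hawkes process. Mossel and Sridhar [5] use counts of triples to detect excitation in the non-stationary case. These statistics count all pairs or triples at given lags. A first-occurrence interval discards every event but the nearest, and Theorem 1 shows that this can lose the graph of a CEM. Qiao et al. [6] study a version of the acyclic model with counts and no time, in which even the direction of an isolated edge is unidentifiable.

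The comparison made by the test of [1] is a one-sided form of the cross-type $J$-function of van Lieshout and Baddeley [7]. Lemma 1 below is the standard Palm calculation behind such functions. Bedford and van den Berg [8] show that the $J$-function does not characterize the Poisson process among stationary processes. Our two indistinguishable processes both lie inside the causal model.

## 3 First-occurrence intervals

### 3.1 Forward and two-sided data

The *forward data* consist of the rates $\lambda_B$ and the distributions $P(\triangle^1t_B)$ and $P_{ab}(\triangle^1t_B|A)$, for all $A$ and $B$, including $A=B$. The first distribution is seen from a fixed time. The second is seen from a typical $A$ event, that is, under the Palm distribution. Following [1], $B$ is *autocorrelated* if the two differ for $A=B$.

The *two-sided data of order $k$* consist of the rates and, for each set $\mathbf S$ of at most $k$ types, the joint distribution of the intervals to the previous and the next event of every type in $\mathbf S$. This distribution is again seen from a fixed time and from an event of each type. Order one thus concerns the episodes $b\,a\,b$.

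A *window* of order $|\mathbf S|$ is a set $W=\bigcup_{B\in\mathbf S}\{B\}\times I_B$, where each $I_B$ is an interval containing $0$. We define two quantities.

- $\Phi(W)$ is the $\Lambda$-measure of the cascades that meet $W$.
- $m_A(W)$ is the rate of $A$ events whose own cascade has no other event in $W$, with time measured from that $A$ event.

**Lemma 1.** *A bounded window $W$ is empty with probability $e^{-\Phi(W)}$. Seen from an $A$ event, it contains no other event with probability $e^{-\Phi(W)}m_A(W)/\lambda_A$.*

*Proof.* The number of cascades meeting $W$ is Poisson with finite mean $\Phi(W)$. The Mecke equation [9] states that a Poisson process $\eta$ with intensity $\Lambda$ satisfies $\mathbb E\sum_{K\in\eta}F(K,\eta\setminus K)=\int\mathbb E F(K,\eta)\,\Lambda(dK)$ for $F\ge0$. Let $F(K,\eta)$ count the $A$ events of $K$ in $[0,1]$ whose window contains no other event of $K$ or $\eta$. The right side is then $m_A(W)e^{-\Phi(W)}$. Divide by $\lambda_A$. ∎

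So the forward data are equivalent to the rates together with $\Phi$ and $m_A$ on the windows $\{B\}\times[0,v]$. The two-sided data of order $k$ give $m_A$ on all windows of order at most $k$, the unbounded ones by monotone limits.

The lemma also shows why we do not use $d$-separation. In the chain $X\to Y\to Z$, stand at a $Y$ event and take $W_1=\{X\}\times[-u,0]$ and $W_2=\{Z\}\times[0,v]$. The factor $m_Y/\lambda_Y$ is multiplicative over these two windows. But $\Phi(W_1\cup W_2)<\Phi(W_1)+\Phi(W_2)$ for large $u,v$, because another cascade can meet both. The intervals to the nearest $X$ before and the nearest $Z$ after are therefore dependent.

### 3.2 Separating the descendants of an event

Fix $\mathbf S$ and offsets $\delta_B\in[0,\infty]$. For $v\in\mathbb R\cup\{\infty\}$ let

$$W_v=\bigcup_{B\in\mathbf S}\{B\}\times(-\infty,v+\delta_B].$$

Let $q_A(v)$ be the probability that the descendants of an $A$ event at time $0$ avoid $W_v$. Put

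$$y_A=\mu_Aq_A,\qquad \bar y_A(v)=y_A(v)\,\mathbf 1\{(A,0)\notin W_v\},$$

$$\kappa_{DA}=\frac{h_{DA}}{(1-p_{DA})\mu_A},\qquad a_D=\mu_D\prod_A(1-p_{DA}).$$

Write $(\kappa*y)(v)=\int_0^\infty\kappa(x)y(v-x)\,dx$, with $\infty\pm x=\infty$.

The possible $A$ child of a $D$ event, together with its descendants, avoids $W_v$ with probability $(1-p_{DA})(1+\kappa_{DA}*\bar y_A(v))$. Different children are independent, so

$$y_D=a_D\prod_A\bigl(1+\kappa_{DA}*\bar y_A\bigr).\tag{2}$$

For $v\in[0,\infty]$ let $n_A(v)=m_A(W_v)$. Then

$$n_A(v)=y_A(v)\left[1+\sum_{D\notin\mathbf S}\int_0^\infty\frac{\kappa_{DA}(x)\,n_D(v+x)}{1+\kappa_{DA}*\bar y_A(v+x)}\,dx\right].\tag{3}$$

Indeed, a spontaneous $A$ event contributes $y_A(v)$. Otherwise the event has a parent of some type $D$ at time $-x$, and this parent lies in $W_v$ if $D\in\mathbf S$. If $D\notin\mathbf S$, the parent sees the window $W_{v+x}$. We then replace the factor of its $A$ child in $n_D(v+x)$ by $h_{DA}(x)q_A(v)$, which gives (3).

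**Lemma 2.** *Let $A\notin\mathbf S$. Suppose two regular models have the same functions $n_D$, and the same $\kappa_{DA}$ for $D\notin\mathbf S$. Suppose also that their functions $y_A$ either agree on $(-\infty,0)$ or are both constant on $(-\infty,0]$. Then their functions $y_A$ agree everywhere.*

*Proof.* Call the two functions $y$ and $y'$. They are bounded and bounded away from zero. So $\theta=\sup\max(y/y',y'/y)$ is finite, and by hypothesis it equals the supremum over $v\in[0,\infty]$.

Write the brackets in (3) as $1+\Gamma$ and $1+\Gamma'$. Both $\Gamma$ and $\Gamma'$ are at most $\rho=\sum_{D\notin\mathbf S}\sup n_D\int\kappa_{DA}<\infty$. From $y\le\theta y'$ we get $\Gamma\ge\Gamma'/\theta$. By the weighted inequality of arithmetic and geometric means, for $v\ge0$,

$$\frac{y}{y'}=\frac{1+\Gamma'}{1+\Gamma}\le\frac{1+\Gamma'}{1+\Gamma'/\theta}\le\theta^{\Gamma'/(1+\Gamma')}\le\theta^{\rho/(1+\rho)}.$$

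The same bound holds for $y'/y$. Hence $\theta=1$. ∎

This is a contraction estimate in Thompson's metric [10], so $y_A$ can be computed by iterating (3). The constancy hypothesis holds whenever every offset is $0$ or $\infty$.

## 4 Forward intervals do not determine the graph

**Theorem 1.** *For every $p\in(0,1)$ there are two acyclic regular CEMs on nine types with the same forward data and the following properties. In the first, $X\to B$ fires with probability $p$ and $Y$ has no effects. In the second, $Y\to B$ fires with probability $p$ and $X$ has no effects. All other edges of the two graphs coincide.*

The idea is that an early $B$ hides later $B$'s from the events that precede it, but not from the events that follow it. The two groups therefore see different parts of the same cascade. We use this to let $Y$ inherit exactly the interval distribution that $X$ produces.

*Proof.* We build one model whose forward data are invariant under exchanging the letters $X$ and $Y$ in all type names. The second model is the relabelled one.

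*Step 1: the model.* Put $\alpha=1-p$. Fix a smooth nonincreasing function $\sigma$ that equals $1$ on $(-\infty,21]$ and $\alpha$ on $[22,\infty)$. Let $g(v)=1$ for $v\le20$ and $g(v)=(1+e^{20-v})/2$ for $v\ge20$. Let $0<\epsilon<1/2$ and $c=1-\epsilon$, and let $\xi$ be uniform on $[0,\epsilon]$. Define

$$G(v)=\frac{\mathbb E\,(g\sigma)(v+\xi)}{\mathbb E\,g(v+\xi)},\qquad \phi(v)=\epsilon+c\,\mathbb E\,G(v-\xi).$$

Then $G=1$ up to $21-\epsilon$, and $G=\alpha$ from $22$ on. For $v>20$ we have $G'=\mathbb E_v\sigma'+\operatorname{Cov}_v(\sigma,g'/g)$, where $v+\xi$ is weighted by $g$. This is at most $0$, since $\sigma$ is nonincreasing and $g'/g$ is increasing there. Put $G_X=G$, $\phi_X=\phi$ and $G_Y=\phi_Y=1$.

The types are $B$, $Z$, $M_Z$ and $R_{ZZ'}$, for $Z,Z'\in\{X,Y\}$. The spontaneous rate is $\epsilon$ for $X$ and $Y$, and $1$ for the other types. The following edges fire with probability $c$, each with its own copy of $\xi$.

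| Edge | Delay |
|---|---|
| $R_{ZZ'}\to M_{Z'}$ | $1+\xi$ |
| $M_Z\to Z$ | $1+\xi$ |
| $R_{ZZ'}\to Z$ | $10+\xi$ |

The remaining edges point to $B$.

- A $Z$ event has no $B$ child within delay $v$ with probability $G_Z(v)$.
- An $M_Z$ event has, with probability $c$, an *early* $B$ child at delay $2+\xi$. For $v\ge2$, the probability that it has no $B$ child within delay $1+v$ is $\epsilon\phi(v)/\phi_Z(v)$.
- An $R_{ZZ'}$ event has no $B$ child within delay $10+v$ with probability $Q_{ZZ'}(v)/\phi_Z(v)$.

Here $Q_{XX}=Q_{YY}=Q_=$ and $Q_{XY}=Q_{YX}=Q_{\ne}$. These two functions equal $1$ on $(-\infty,20]$ and will be chosen in Step 4. Put $\Sigma=Q_=+Q_{\ne}$.

A caused $B$ event that is not early is called *late*. Its delay is at least $20$, so it comes after every event of its cascade that is not late.

*Step 2: the symmetric comparisons.* The joint law of the events that are not late is invariant under the exchange. For $C\ne B$, this law determines $\lambda_C$, $\Phi(\{C\}\times[0,v])$ and $\lambda_A-m_A(\{C\}\times[0,v])$ for every $A$, including $A=B$. Quantities that involve only the type $B$ are unaffected by relabelling. By Lemma 1, it remains to compare the functions $f_A(v)=m_A(\{B\}\times[0,v])$ for $A\ne B$.

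Let $\psi(t)$ be the probability that an $M_Z$ event has no $B$ descendant within delay $t$. The route through its $Z$ child contributes the factor $\phi_Z(t-1)$. Hence $\psi$ does not depend on $Z$, and $\psi(1+v)=\epsilon\phi(v)$ for $v\ge2$. The factor $\phi_Z$ cancels in the same way at $R_{ZZ'}$. No $B$ precedes an $R$ or $M$ event in its cascade, so

$$f_{R_{ZZ'}}(t)=Q_{ZZ'}(t-10)\,[\epsilon+c\,\mathbb E\psi(t-1-\xi)],$$

$$f_{M_Z}(t)=\psi(t)\,[1+c\,\mathbb E\Sigma(t+\xi-9)].$$

Both are invariant under the exchange. Only the equality $f_X=f_Y$ is left.

*Step 3: the remaining comparison.* An $M_Z$ event has no *late* $B$ descendant within delay $1+v$ with probability $(c+\epsilon\phi/\phi_Z)\phi_Z=c\phi_Z+\epsilon\phi$, evaluated at $v$. So the edge from a root at time $0$ to $M_Z$ leads to no late $B$ by time $10+v$ with probability

$$L_Z(v)=\epsilon+c\,\mathbb E\,(c\phi_Z+\epsilon\phi)(v+8-\xi).$$

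A $Z$ event is spontaneous, or a child of some $R_{ZZ'}$, or a child of $M_Z$. In the second case any early $B$ is already past. In the third case no $B$ precedes it. With $I(v)=f_{M_Z}(1+v)$, adding the three cases gives

$$f_Z(v)=G_Z(v)\,[\epsilon+c\,\mathbb E J_Z(v+\xi)],\qquad J_Z=\frac{Q_{ZX}L_X+Q_{ZY}L_Y+I}{\phi_Z}.$$

For $0\le v\le20$ we have $J_X=J_Y=L_X+L_Y+I$. For $v\ge20$ the functions $L_X$ and $L_Y$ are constants $\ell_X<\ell_Y$. Put $w=\epsilon+c[\ell_X+\ell_Y+\epsilon(1+2c)]$. We will arrange that

$$\epsilon+cJ_X=wg,\qquad \epsilon+cJ_Y=wg\sigma\qquad\text{on }[20,\infty).\tag{4}$$

For $v\ge20$, the definition of $G$ then gives $f_X(v)=w\,\mathbb E(g\sigma)(v+\xi)=f_Y(v)$. For $v<20$ we have $G(v)=1$ and $J_X=J_Y$ on $[0,21]$, so again $f_X(v)=f_Y(v)$.

*Step 4: choice of $Q_=$ and $Q_{\ne}$.* Condition (4) follows from the system

$$\begin{aligned}\ell_XQ_=+\ell_YQ_{\ne}+\epsilon\phi\,[1+c\,\mathbb E\Sigma(\cdot+\xi-8)]&=\phi\,(wg-\epsilon)/c,\\ \ell_YQ_=+\ell_XQ_{\ne}+\epsilon\phi\,[1+c\,\mathbb E\Sigma(\cdot+\xi-8)]&=(wg\sigma-\epsilon)/c.\end{aligned}\tag{5}$$

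We solve it on the whole line. Let $\mathcal B$ be the Banach space of absolutely continuous functions that are constant on $(-\infty,20]$ and have finite norm

$$\|u\|=|u(20)|+\operatorname*{ess\,sup}_{v>20}\,e^{v-20}|u'(v)|.$$

This norm dominates the supremum norm, and multiplication is continuous in it. The operator $u\mapsto\mathbb Eu(\cdot+\xi-8)$ has norm at most $e^8$.

As $\epsilon\to0$ we have $\ell_X\to\alpha$, $\ell_Y\to1$ and $w\to1+\alpha$. Also $\phi\to\sigma$ and $1/\phi\to1/\sigma$ in $\mathcal B$, because they converge in $C^1$ and are constant on each side of $[20,23]$. The linear operator in (5) therefore converges in norm to the invertible matrix $\left(\begin{smallmatrix}\alpha&1\\1&\alpha\end{smallmatrix}\right)$.

So for small $\epsilon$ there is a unique solution in $\mathcal B^2$, and both of its components converge to $g\sigma$. On $(-\infty,20]$, system (5) is an invertible system for two constants. By the choice of $w$, its solution there is $(1,1)$.

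Each function $Q_{ZZ'}/\phi_Z$ converges in $\mathcal B$ to $g$ or to $g\sigma$. Both limits are at least $\alpha/2$, and both have derivative at most $-\frac\alpha2e^{20-v}$ for $v>20$. For small $\epsilon$, each $Q_{ZZ'}/\phi_Z$ thus decreases from $1$ to a positive limit. It defines a delay density of mass strictly between $0$ and $1$. The model is therefore regular, and $f_X=f_Y$. ∎

Taking $n$ copies that share only the type $B$ gives $2^n$ different graphs on $8n+1$ types with the same forward data. The delays in the construction are tuned, and we do not claim that the failure is typical.

## 5 Causal structure learning

In this section we use only the rates and the values $m_A(W)$ on windows of a stated order. A quantity is *determined* if it is the same in all regular models that share these values.

Call a set of types $\mathbf U$ *settled* if two conditions hold. It contains the parents of its members in all these models, and $\mu_A$ and $h_{DA}$ are determined for all $A\in\mathbf U$ and all $D$. The empty set is settled. We will enlarge a settled set one type at a time.

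### 5.1 Acyclic structures

Let $\mathbf U$ be settled. The *branch* of an event with type in $\mathbf U$ consists of its children with types outside $\mathbf U$ and all their descendants. A *free cascade* is one whose root has a type outside $\mathbf U$. Branches and free cascades are called *pieces*. They partition the events with types outside $\mathbf U$.

For $A\in\mathbf U$, let $P_A$ be the law of the branch of an $A$ event. Let $\beta$ be the finite measure that counts free cascades per unit time. Let $T_C$ be the delay from the start of a piece to its first $C$ event, and $T_C=\infty$ if there is none. The expression $T_C>\infty$ means $T_C=\infty$. Put

$$\pi_{AC}=P_A(T_C<\infty),\qquad\beta_C=\beta(T_C<\infty)\ge\mu_C.$$

A type $C\notin\mathbf U$ is *simple* if almost surely no piece contains two $C$ events.

**Lemma 3.** *For $C\notin\mathbf U$, order one determines the law of $T_C$ under each $P_A$, the number $\beta_C$, and whether $C$ is simple. For $B,C\notin\mathbf U$, order two determines the joint law of $(T_B,T_C)$ under each $P_A$.*

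*Proof.* Take $W_v=\{C\}\times(-\infty,v]$. Lemma 2 determines $q_A$ for all $A\in\mathbf U$. Dividing $q_A(v)$ by the factors of the children with types in $\mathbf U$ leaves $P_A(T_C>v)$.

Counting cascades by their first $C$ event gives

$$m_C(W_0)=\beta_C+\sum_{A\in\mathbf U}\mu_A(1-q_A(\infty)),$$

which determines $\beta_C$. Counting $C$ events by pieces gives $\lambda_C\ge\beta_C+\sum_{A\in\mathbf U}\lambda_A\pi_{AC}$, with equality exactly when $C$ is simple.

For the joint law, take $\mathbf S=\{B,C\}$ with one offset $0$ and the other finite. For $v<0$, the descendants can meet only the half-line with the larger offset. So $y_A$ is already determined there by the first part. Lemma 2 applies again, and the same division gives the joint survival function. ∎

For distinct $B,C\notin\mathbf U$, define

$$r_A(x)=\frac{m_A(\{B\}\times(-\infty,x])}{P_A(T_B>x)}.$$

This is the rate of $A$ events whose cascade, apart from their own branch, has no $B$ up to delay $x$. It is positive and determined.

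A branch is independent of the rest of its cascade. If $C$ is simple, counting $C$ events by pieces therefore gives, for $v\in[0,\infty]$,

$$\begin{aligned}m_C(\{B\}\times(-\infty,v])={}&\beta(T_C<\infty,\ T_B>T_C+v)\\&+\sum_{A\in\mathbf U}\mathbb E_A\bigl[r_A(T_C+v);\ T_C<\infty,\ T_B>T_C+v\bigr].\end{aligned}\tag{6}$$

We say that $C$ *feeds* $B$ if $C$ is simple and

$$m_C(\{B\}\times(-\infty,0])=\beta_C+\sum_{A\in\mathbf U}\mathbb E_A[r_A(T_C);\,T_C<\infty],\tag{7}$$

$$m_C(\{B\}\times\mathbb R)<\beta_C+\sum_{A\in\mathbf U}\pi_{AC}\,m_A(\{B\}\times\mathbb R).\tag{8}$$

By Lemma 3, this relation is determined at order one.

**Lemma 4.** *In any regular model, all parents of a type $B\notin\mathbf U$ lie in $\mathbf U$ if and only if $B$ is simple and no type feeds $B$.*

*Proof.* Suppose all parents of $B$ lie in $\mathbf U$. Then $B$ occurs in a piece only as the root of a free cascade, or as the direct child of the event that starts a branch. So $B$ is simple.

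Let $C$ be simple and satisfy (7). Comparing with (6) at $v=0$ shows that no free cascade has a $B$ before its $C$. Since $\mu_B>0$, there is no directed path from $B$ to $C$. Hence no free cascade contains both types, and $T_B$ and $T_C$ are independent in every branch. Now (6) at $v=\infty$ gives equality in (8). So $C$ does not feed $B$.

Conversely, suppose $B$ is simple and has a parent $C\notin\mathbf U$. The events of a piece correspond to distinct directed walks from its starting type, through types outside $\mathbf U$. Any finite set of such walks is realized with positive probability. So each starting type has at most one such walk to $B$.

It follows that $C\ne B$ and that $C$ is simple. It also follows that, whenever the start of a piece has a walk to $C$, the only possible $B$ in the piece is the child of its $C$ event. Thus (6) at $v=0$ gives (7). At $v=\infty$, with $p=p_{CB}>0$, it gives

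$$m_C(\{B\}\times\mathbb R)=(1-p)\beta_C+\sum_{A\in\mathbf U}\pi_{AC}\,\frac{1-p}{1-p\,\pi_{AC}}\,m_A(\{B\}\times\mathbb R).$$

Since $\beta_C>0$, this implies (8). So $C$ feeds $B$. ∎

---

**Algorithm 1** Learning an acyclic CEM.

*Given:* the exact two-sided data of order one.

1. Start with $\mathbf U=\emptyset$.
2. Compute the quantities of Lemma 3 for every $C\notin\mathbf U$.
3. Choose a simple type $B\notin\mathbf U$ that no type feeds.
4. Set $\mu_B=\beta_B$. Set $\int_0^vh_{AB}=P_A(T_B\le v)$ for $A\in\mathbf U$, and $h_{AB}=0$ for $A\notin\mathbf U$.
5. Add $B$ to $\mathbf U$, and return to step 2 unless $\mathbf U=\mathcal D$.

---

**Theorem 2.** *The two-sided data of order one determine an acyclic regular CEM among all regular CEMs. Algorithm 1 returns it.*

*Proof.* Let $\mathbf U\ne\mathcal D$ be settled. By acyclicity, some type outside $\mathbf U$ has all its parents in $\mathbf U$. So step 3 is possible, by Lemma 4.

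The test in step 3 is determined. By Lemma 4 again, the chosen $B$ has all its parents in $\mathbf U$ in every competing model. Step 4 is then valid in all these models, so $\mathbf U\cup\{B\}$ is settled. ∎

In particular, the two models of Theorem 1 have different two-sided data.

**Corollary 1.** *If no type of a regular CEM is autocorrelated, the forward data determine it among all regular CEMs. This hypothesis holds exactly when the graph is acyclic and has at most one directed path from any type to any other.*

*Proof.* By Lemma 1, $B$ is not autocorrelated exactly when $m_B(\{B\}\times[0,\infty))=\lambda_B$. This says that no cascade contains two $B$ events. Requiring it for every $B$ gives the graphical condition, and the property passes to any model with the same forward data.

In all such models, $m_B=\lambda_B$ on every window of type $B$ alone. For $A\ne B$, subtracting the cascades in which $B$ precedes $A$ gives

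$$m_A(\{B\}\times(-\infty,v])=m_A(\{B\}\times[0,v])-\lambda_B+m_B(\{A\}\times[0,\infty)).$$

Together with the rates, these are all the values used in the proof of Theorem 2. ∎

### 5.2 Loops

**Theorem 3.** *If the only cycles of a regular CEM are loops, the two-sided data of order two determine it among all regular CEMs.*

*Proof.* Let $\mathbf U\ne\mathcal D$ be settled. Choose $B\notin\mathbf U$ whose parents in the true model lie in $\mathbf U\cup\{B\}$. For $C\notin\mathbf U\cup\{B\}$, put $W_x=\{B,C\}\times(-\infty,x]$. Counting by pieces, as in (6), gives

$$m_B(W_0)=\beta(T_B<T_C)+\sum_{A\in\mathbf U}\mathbb E_A\bigl[\hat r_A(T_B);\,T_B<T_C\bigr],$$

where $\hat r_A(x)=m_A(W_x)/P_A(T_B>x,\ T_C>x)$. By Lemma 3, $\beta(T_B<T_C)$ is therefore determined.

In the true model this number equals $\beta_B$, so the same holds in every competitor. An edge $C\to B$ would give free cascades with $T_C<T_B<\infty$ a positive rate, contradicting this equality. Hence the parents of $B$ lie in $\mathbf U\cup\{B\}$ in every competitor. Step 4 of Algorithm 1 now gives $\mu_B$ and all $h_{AB}$ with $A\in\mathbf U$.

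For the loop, use (3) with $A=B$, $\mathbf S=\{B\}$ and offset $0$. Here $\bar y_B(v)=\mu_B\mathbf 1\{v<0\}$, so the bracket is determined. Hence so is $y_B(v)=\mu_B(1-\int_0^vh_{BB})$. Thus $\mathbf U\cup\{B\}$ is settled. ∎

### 5.3 General cycles

**Theorem 4.** *Let $\mathbf F$ be a set of $f$ types in a regular CEM. If deleting $\mathbf F$ leaves an acyclic graph, the two-sided data of order $f+1$ determine the model among all regular CEMs. If it leaves no cycles except loops, order $f+2$ does.*

*Proof.* Put $\mathbf V=\mathcal D\setminus\mathbf F$. We first determine all the functions $\kappa_{AB}$, and then the parameters.

*Step 1: edges within $\mathbf V$.* For $A\in\mathbf V$, let $z_A>0$ be the probability that an $A$ event has no descendant with type in $\mathbf F$. The cascades that avoid $\mathbf F$ form a regular CEM on $\mathbf V$, with

$$\tilde\mu_A=\mu_Az_A,\qquad\tilde h_{AB}=\frac{h_{AB}\,z_B}{1-p_{AB}+p_{AB}z_B}\le h_{AB}.$$

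Its graph is the induced graph on $\mathbf V$, and direct substitution gives $\tilde\kappa_{AB}=\kappa_{AB}$. Moreover $\tilde\lambda_A=m_A(\mathbf F\times\mathbb R)$ and $\tilde m_A(W)=m_A(W\cup(\mathbf F\times\mathbb R))$. Theorem 2 or Theorem 3 determines this model. So $\tilde\mu_A$ and $\kappa_{AB}$ are determined for $A,B\in\mathbf V$.

*Step 2: edges from $\mathbf V$ to $\mathbf F$.* For any type $B$, use the windows

$$W_v=\bigl(\{B\}\times(-\infty,v]\bigr)\cup\bigl((\mathbf F\setminus\{B\})\times\mathbb R\bigr).$$

Write $y^B_A$ for the corresponding functions, and put $b_B=y_B^B(0)>0$. Then $\bar y^B_B(v)=b_B\mathbf 1\{v<0\}$, and $\bar y_D^B=0$ for $D\in\mathbf F\setminus\{B\}$. Lemma 2 and Step 1 determine $y^B_C$ for $C\in\mathbf V\setminus\{B\}$. For every $A$ and $v\ge0$, equation (2) becomes

$$y^B_A(v)=a_A\Bigl(1+b_B\int_v^\infty\kappa_{AB}\Bigr)\prod_{C\in\mathbf V\setminus\{B\}}\bigl(1+\kappa_{AC}*y^B_C(v)\bigr).\tag{9}$$

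Suppose the left side is determined, and the product is determined up to a constant factor. Then dividing (9) by its value at $v=\infty$ determines $b_B\kappa_{AB}$. This applies to $A\in\mathbf V$ and $B\in\mathbf F$.

For $B\in\mathbf F$, equation (3) at $v=0$ reads

$$n_B(0)=b_B+\sum_{D\in\mathbf V}\int_0^\infty\frac{b_B\kappa_{DB}(x)\,n_D(x)}{1+b_B\int_x^\infty\kappa_{DB}}\,dx.$$

The sum is determined, so $b_B$ is too. For $B\in\mathbf V$ we have $b_B=\tilde\mu_B$. Thus every $b_B$ is determined, and so is every $\kappa_{AB}$ with $A\in\mathbf V$.

*Step 3: edges leaving $\mathbf F$.* Let $A\in\mathbf F$. For the windows of Step 2, the bracket in (3) involves only determined quantities. So $y_A^B$ is determined on $[0,\infty]$ for every $B$.

First let $B$ run through $\mathbf V$ in a topological order, ignoring loops. Consider a factor $C$ of the product in (9). If $C$ has no directed path to $B$ within $\mathbf V$, then $y^B_C$ is constant, and so is the factor. Otherwise $C$ precedes $B$, and the factor is determined by induction. Hence $\kappa_{AB}$ is determined.

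Next let $B\in\mathbf F$. The whole product is now determined, and therefore so is $\kappa_{AB}$.

*Step 4: the parameters.* Put $k_{AB}=\int\kappa_{AB}$. Then $p_{AB}=\mu_Bk_{AB}/(1+\mu_Bk_{AB})$, and (1) becomes

$$\lambda_B=\mu_B+\sum_A\lambda_A\frac{\mu_Bk_{AB}}{1+\mu_Bk_{AB}}.$$

The right side is strictly increasing in $\mu_B$. This determines $\mu_B$, then $p_{AB}$, and finally $h_{AB}=(1-p_{AB})\mu_B\kappa_{AB}$. ∎

## 6 Conclusions

For regular CEMs, the intervals to the next event determine the model when no type is autocorrelated. In general they can attribute a strong effect to a type that has no effects at all. For acyclic regular models, the missing information lies in the joint distribution of the intervals to the previous and the next event. With cycles, we bounded the number of types that must be followed together by the size of a set that breaks the cycles, plus one. This bound does not depend on the number of parents or paths, and it needs no faithfulness.

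We do not know whether the order must grow with the size of that set, or whether a fixed order suffices for all regular models. The number of events needed to apply these results to estimated distributions is also open.
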